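\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of the Group-Norm Bounds\\ for Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier neural operator (FNO) is a neural network that learns a map between function spaces. Kim and Kang bounded its Rademacher complexity and its generalization error by a capacity built from $(p,q)$ group norms of the weights. We give a shorter proof of both bounds, for all $1\le p,q\le\infty$ and for both of their architectures. Each linear map in an FNO is a weighted sum of fixed contractions, so a single application of H\"older's inequality replaces the separate computations for the different layers. We then obtain the generalization bound, with smaller constants, by applying Hoeffding's inequality to one function. Symmetrization, McDiarmid's inequality and the vector-contraction inequality are not needed. Finally, we show that the factor in the capacity that counts Fourier modes can be removed when $p\le2$ and reduced when $p>2$.
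\end{abstract}

\section{Introduction}

Neural operators learn the solution map of a differential equation from finitely many input--output pairs. The Fourier neural operator (FNO) of \citet{Li21} is among the most widely used, and its approximation properties were established by \citet{KLM21}. Its behavior on unseen data was studied by \citet{KK}. Their main theorem bounds the Rademacher complexity of FNOs by a product of group norms of the weights, and they deduce a bound on the generalization error. The purpose of this paper is to prove these results more simply. We refer to their paper as KK and use the numbering of its arXiv version.

\subsection{Overview of FNOs}

An FNO lifts its input to $H$ channels, applies $D$ Fourier layers, and projects the result to the output channels. A Fourier layer adds two linear maps and applies an activation function. One of the maps multiplies a fixed set of Fourier modes by learned matrices. The other is fully connected (FCN) or convolutional (CNN). There are thus five kinds of linear map to control: lifting, projection, FCN, CNN and Fourier multiplier.

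\subsection{PAC learning of FNOs}

In probably approximately correct (PAC) learning, one seeks to bound the difference between expected and training loss uniformly over a hypothesis class. Control of a network by group norms, through a layer-by-layer use of H\"older's inequality, goes back to \citet{NTS15}. KK adapt it to FNOs in two peeling lemmas, which estimate the entries of the Fourier kernel and sum over overlapping CNN windows. They pass to the generalization error through the vector-contraction inequality \citep{Maurer16} and the Rademacher generalization theorem, which rests on symmetrization and McDiarmid's inequality \citep[Chapter 26]{SB14}.

The resulting bounds do not tend to zero with the sample size, as \citet{LB24} and \citet{ST25} point out. These authors obtain decaying bounds for kernel neural operators and for a single linear Fourier layer, respectively. Bounds based on metric entropy are given by \citet{KLM24} and \citet{CSW26}. Those results concern different hypothesis classes, and we know of no earlier proof of the $(p,q)$ bounds other than the original one.

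\subsection{Our Contributions}

Theorem 1 below contains Theorems 1 and 2 and Corollary 1 of KK, with the same constants. We keep their idea of bounding the output of the network and discarding the random signs. The simplification is that all five linear maps have the same form and are covered by a two-line estimate, Lemma 1. For the Fourier multiplier, this form is the classical expansion in rank-one projections, which \citet[Proposition 1]{ST25} also use.

Theorem 2 contains Theorem 4 of KK, with smaller constants. Its proof compares every FNO with the zero operator and uses no Rademacher theory. It is the classical bracketing argument \citep[Section 2.4]{VW96} with a single bracket. The same argument gives a posterior estimate in which the capacity may depend on the sample.

Section 4 is not needed for these proofs. It improves the dependence on the number of modes, and it shows that the few conventions which we make explicit cannot be dropped.

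\section{Preliminary}

\head{Notation} Fix $1\le p,q\le\infty$. Let $p^*$ be the conjugate exponent of $p$, let $t_+=\max(t,0)$, and put $\alpha=(1/p^*-1/q)_+$. For any array, $\|\cdot\|_s$ is the $\ell^s$ norm of all its entries. For $w\in\C^n$ and $1\le s,t\le\infty$,
\begin{equation}\label{eq:norms}
\|w\|_s\le n^{(1/s-1/t)_+}\|w\|_t .
\end{equation}
For $s\le t$ this is H\"older's inequality. For $s>t$, scale so that $\|w\|_t=1$; then all $|w_i|\le1$, and so $\|w\|_s\le1$. A \emph{contraction} is a linear map $U$ with $\|Uf\|_{p^*}\le\|f\|_{p^*}$ for all $f$.

\head{Discretization of data} Functions are sampled on the grid $G=\prod_{\nu=1}^d\{0,\dots,N_\nu-1\}$, which has $N$ points. We view a vector-valued function $v$ as a list of channels $v_l\in\C^G$. Inputs $a$ have $d_a$ real channels, and outputs $u$ have $d_u$.

\head{Fourier transform} Let $\Omega\subset\mathbb{Z}^d$ be the finite set of retained frequencies, and let $\kappa=|\Omega|$. This is the number written $k_{max,1}\cdots k_{max,d}$ in KK. Put
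\[
e_k(x)=\exp\Big(2\pi \mathrm{i}\sum_\nu \frac{k_\nu x_\nu}{N_\nu}\Big),\qquad
\Pi_kf=\Big(\frac1N\sum_{z\in G}f(z)\overline{e_k(z)}\Big)e_k .
\]
By the definition of the discrete Fourier transform $\cF$, the multiplier with complex weights $R$ has output channels
\begin{equation}\label{eq:fourier}
\big(\cF^{-1}(R\cdot\cF v)\big)_j=\sum_{k\in\Omega}\sum_l R_{j,kl}\,\Pi_kv_l .
\end{equation}

\head{CNN layer} A kernel $K$ with odd side lengths $c_1,\dots,c_d$ has $c=c_1\cdots c_d$ offsets $s$ from its center. Let $\tau_sf(x)=f(x+s)$ if $x+s\in G$, and $\tau_sf(x)=0$ otherwise. The zero-padded convolution is
\begin{equation}\label{eq:cnn}
(K\star v)_j=\sum_s\sum_l K_{j,sl}\,\tau_sv_l .
\end{equation}

\head{Definition 1 (FNO)} An FNO of width $H$ and depth $D$ is a map $h:\R^{N\times d_a}\to\R^{N\times d_u}$ given by
\[
v^0=Pa,\qquad v^t=\sigma\big(A_tv^{t-1}+\cF^{-1}(R_t\cdot\cF v^{t-1})\big)\quad(1\le t\le D),\qquad h(a)=Qv^D .
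\]
The matrices $P\in\R^{H\times d_a}$ and $Q\in\R^{d_u\times H}$ act on the channels, and $A_t\in\R^{NH\times NH}$ acts on all entries. In an \emph{FNO with CNN layers}, $A_tv^{t-1}$ is replaced by $K_t\star v^{t-1}$.

The activation $\sigma:\C\to\R$ acts entrywise and satisfies $|\sigma(z)|\le L|z|$. This is the property that KK use in their inequality (2). It holds for every $L$-Lipschitz activation vanishing at $0$, applied to the real part if the argument is complex.

\head{Definition 2 (Loss for FNO)} Let $S=\{(a_i,u_i)\}_{i=1}^m$ be an i.i.d.\ sample from a distribution $\cD$, and write $\E_S$ for the average over $S$. With the residual $r_h(a,u)=\|h(a)-u\|_2$, the losses are $\cL_S(h)=\E_S\,r_h^2$ and $\cL_\cD(h)=\E_\cD\,r_h^2$. We call $h$ \emph{$\varepsilon$-accurate} if $r_h^2\le\varepsilon^2$ on the support of $\cD$.

\section{Generalization bound for FNOs}

After recalling the capacities of KK, we prove one lemma and derive the Rademacher bound and the generalization bound from it. The FCN and CNN architectures are treated together.

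\subsection{Mathematical Setup}

\head{Definition 3 (Rademacher complexity)} For a class $\cH$ of FNOs, inputs $a_1,\dots,a_m$ and independent uniform signs $\xi_{ixj}$, let
\[
\mathcal{R}_m(\cH)=\E_\xi\Big[\frac1m\sup_{h\in\cH}\sum_{i,x,j}\xi_{ixj}\,h(a_i)_j(x)\Big].
\]

\head{Definition 4 (Weight norms and capacity)} For a matrix $W$ with rows $W_j$, let $\|W\|_{p,q}=\big\|(\|W_j\|_p)_j\big\|_q$. Rows correspond to outputs. Thus $A_t$ has $NH$ rows, while $R_t$ and $K_t$ have $H$ rows, indexed by $j$ in \eqref{eq:fourier} and \eqref{eq:cnn}. The norm of the $t$-th Fourier layer is
\[
w_t=\begin{cases}
\|A_t\|_{p,q}+N^{-\alpha}\kappa^{1/p^*}\|R_t\|_{p,q}&\text{(FCN)},\\[2pt]
c^{1/p^*}\|K_t\|_{p,q}+\kappa^{1/p^*}\|R_t\|_{p,q}&\text{(CNN)},
\end{cases}
\]
and the capacity of $h$ is $\gamma(h)=\|P\|_{p,q}\,w_1\cdots w_D\,\|Q\|_{p,\infty}$. The constant in the bounds of KK is
\[
\Lambda=L^DM^{D\alpha}H^\alpha N^{1/p}d_u,\qquad\text{where } M=NH\text{ (FCN)}\quad\text{or}\quad M=H\text{ (CNN)}.
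\]

\head{Definition 5 (Hypothesis class)} For a fixed architecture, let $\cH_\gamma=\{h:\gamma(h)\le\gamma\}$.

\medskip
This covers all the classes of KK. Their Theorems 1 and 2 assume $\|P\|_{p,q}\le C_P$, $w_t\le C_t$ and $\|Q\|_{p,\infty}\le C_Q$, which defines a subclass of $\cH_\gamma$ with $\gamma=C_PC_1\cdots C_DC_Q$. Their Corollary 1 and Theorem 4 use the capacity with $\|Q\|_{p,q}\ge\|Q\|_{p,\infty}$ as its last factor, which again defines a subclass.

\subsection{Main Results}

\head{Lemma 1 (Weighted sums of contractions)} \emph{Let $X$ be a finite set, let $U_1,\dots,U_n$ be contractions of $\C^X$, and let $W$ be a matrix with $J$ rows. For $v$ with channels $v_l\in\C^X$, define $(Tv)_j=\sum_{s,l}W_{j,sl}\,U_sv_l$. Then}
\[
\|(Tv)_j\|_{p^*}\le n^{1/p^*}\|W_j\|_p\|v\|_{p^*},\qquad
\|Tv\|_{p^*}\le J^\alpha n^{1/p^*}\|W\|_{p,q}\|v\|_{p^*}.
\]
\begin{proof}
By the triangle inequality and H\"older's inequality,
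\[
\|(Tv)_j\|_{p^*}\le\sum_{s,l}|W_{j,sl}|\,\|v_l\|_{p^*}
\le\|W_j\|_p\,\big\|(\|v_l\|_{p^*})_{s,l}\big\|_{p^*}
=\|W_j\|_p\,n^{1/p^*}\|v\|_{p^*}.
\]
Now take the $\ell^{p^*}$ norm over $j$ and apply \eqref{eq:norms}.
\end{proof}

\head{Theorem 1 (Rademacher complexity of FNOs)} \emph{Every FNO $h$, with FCN or CNN layers, satisfies}
\begin{equation}\label{eq:output}
\|h(a)\|_1\le\Lambda\,\gamma(h)\,\|a\|_{p^*}\qquad\text{for all }a .
\end{equation}
\emph{Consequently, for all inputs $a_1,\dots,a_m$,}
\[
\mathcal{R}_m(\cH_\gamma)\le\Lambda\gamma\,\frac1m\sum_{i=1}^m\|a_i\|_{p^*}.
\]
\begin{proof}
The identity and the shifts $\tau_s$ are contractions. So is $\Pi_k$, since $|e_k|=1$ and \eqref{eq:norms} give $\|\Pi_kf\|_{p^*}\le N^{1/p^*-1}\|f\|_1\le\|f\|_{p^*}$. Hence Lemma 1 applies to each linear map of the network as follows. For $A_t$, each of the $NH$ entries of $v$ is regarded as a channel of its own.
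\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$W$ & $P$ & $Q$ & $A_t$ & $K_t$ & $R_t$\\ \hline
$X$ & $G$ & $G$ & one point & $G$ & $G$\\ \hline
contractions & identity & identity & identity & $\tau_s$ & $\Pi_k$\\ \hline
$(n,J)$ & $(1,H)$ & $(1,d_u)$ & $(1,NH)$ & $(c,H)$ & $(\kappa,H)$\\ \hline
\end{tabular}
\end{center}
In either architecture, the constants $J^\alpha n^{1/p^*}\|W\|_{p,q}$ of the two maps in layer $t$ add up to exactly $M^\alpha w_t$. Since $|\sigma(z)|\le L|z|$, we obtain
\begin{gather*}
\|v^0\|_{p^*}\le H^\alpha\|P\|_{p,q}\|a\|_{p^*},\qquad
\|v^t\|_{p^*}\le LM^\alpha w_t\|v^{t-1}\|_{p^*},\\
\|h(a)\|_1\le N^{1/p}\sum_{j=1}^{d_u}\|(Qv^D)_j\|_{p^*}\le N^{1/p}d_u\|Q\|_{p,\infty}\|v^D\|_{p^*},
\end{gather*}
where the last line uses \eqref{eq:norms} and the first inequality of Lemma 1. Together these give \eqref{eq:output}. For every choice of signs, the sum in Definition 3 is at most $\sum_i\|h(a_i)\|_1$, and the second claim follows.
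\end{proof}

We turn to the generalization error. The only probabilistic fact we need is the inequality of \citet{Hoeffding63}: for a fixed measurable function $\varphi$ with values in $[0,\varepsilon^2]$ and for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hoeffding}
\E_\cD\,\varphi\le\E_S\,\varphi+\eta,\qquad \eta:=\varepsilon^2\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{equation}
We write $\psi(t)=\min(t,\varepsilon)^2$. On $[0,\infty)$, this function is nondecreasing and $2\varepsilon$-Lipschitz.

\head{Theorem 2 (Generalization error bound for FNO)} \emph{Fix $\gamma$, $\varepsilon$ and $\delta$. With probability at least $1-\delta$, every $\varepsilon$-accurate $h\in\cH_\gamma$ satisfies}
\[
\cL_\cD(h)-\cL_S(h)\le4\varepsilon\Lambda\gamma\,\frac1m\sum_{i=1}^m\|a_i\|_{p^*}+\varepsilon^2\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
\begin{proof}
Let $\rho=\Lambda\gamma\|a\|_{p^*}$ and $\varphi=\psi(\|u\|_2+\rho)$. These functions of $(a,u)$ do not depend on $h$. For $h\in\cH_\gamma$, \eqref{eq:output} gives $\big|r_h-\|u\|_2\big|\le\|h(a)\|_2\le\rho$, so $r_h\le\|u\|_2+\rho\le r_h+2\rho$. Applying $\psi$ yields
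\[
\psi(r_h)\le\varphi\le r_h^2+4\varepsilon\rho .
\]
On the event \eqref{eq:hoeffding}, every $\varepsilon$-accurate $h\in\cH_\gamma$ therefore satisfies
\[
\cL_\cD(h)=\E_\cD\,\psi(r_h)\le\E_\cD\,\varphi\le\E_S\,\varphi+\eta\le\cL_S(h)+4\varepsilon\,\E_S\,\rho+\eta .\qedhere
\]
\end{proof}

Theorem 4 of KK is this statement for the empirical risk minimizer, under the assumption that the loss bound holds throughout the class. It has $4\sqrt2$ in place of $4$ and $\sqrt{2\log(4/\delta)/m}$ in place of $\sqrt{\log(1/\delta)/(2m)}$, so it follows from Theorem 2.

A different choice of $\varphi$ allows the capacity to be measured after training.

\head{Corollary 1 (Posterior estimate)} \emph{Fix $B$, $\varepsilon$ and $\delta$. With probability at least $1-\delta$, if $\|a_i\|_{p^*}\le B$ for all $i$, then every $\varepsilon$-accurate FNO $h$ satisfies}
\[
\cL_\cD(h)\le\cL_S(h)+4\varepsilon\Lambda\gamma(h)B+\eta\le\varepsilon^2+4\varepsilon\Lambda\gamma(h)B+\eta .
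\]
\begin{proof}
Let $\varphi=\psi(\|u\|_2)$ where $\|a\|_{p^*}\le B$, and $\varphi=\varepsilon^2$ elsewhere. Put $b=2\varepsilon\Lambda\gamma(h)B$. By \eqref{eq:output}, $|\psi(r_h)-\varphi|\le b$ where $\|a\|_{p^*}\le B$. Elsewhere $\psi(r_h)\le\varphi$. On the event \eqref{eq:hoeffding}, it follows that
\[
\cL_\cD(h)\le\E_\cD\,\varphi+b\le\E_S\,\varphi+\eta+b\le\cL_S(h)+\eta+2b .
\]
Almost surely $S$ lies in the support of $\cD$, and then $\cL_S(h)\le\varepsilon^2$.
\end{proof}

\section{Refinement and examples}

In this section we examine the role of the number of modes, and then test our conventions on small examples.

\head{Dependency on $k_{max}$} The factor $\kappa^{1/p^*}$ comes from treating the modes one at a time. Their orthogonality gives a smaller factor, which equals $1$ when $p\le2$.

\head{Proposition 1} \emph{Suppose that the frequencies in $\Omega$ are distinct modulo $(N_1,\dots,N_d)$. Then Theorems 1 and 2 and Corollary 1 remain true with $\kappa^{1/p^*}$ replaced by $\kappa^{\beta}$ in Definition 4, where $\beta=(1/2-1/p)_+$.}
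\begin{proof}
Fix $j$ and $l$. The map $\sum_kR_{j,kl}\Pi_k$ is the cyclic convolution with $g=N^{-1}\sum_kR_{j,kl}e_k$. Cyclic shifts are contractions, so the norm of this map on $\ell^{p^*}$ is at most $\|g\|_1$. By \eqref{eq:norms} and Parseval's identity,
\[
\|g\|_1\le\sqrt N\,\|g\|_2=\|(R_{j,kl})_k\|_2\le\kappa^\beta\|(R_{j,kl})_k\|_p .
\]
Summing over $l$ and using H\"older's inequality, we bound the $\ell^{p^*}$ norm of \eqref{eq:fourier} by $\kappa^\beta\|R_j\|_p\|v\|_{p^*}$. Thus both conclusions of Lemma 1 hold for the multiplier with $\kappa^\beta$ in place of $n^{1/p^*}$. The remaining proofs are unchanged.
\end{proof}

For $p=\infty$ the exponent $\beta=1/2$ cannot be lowered. Take $q=1$, $G=\Omega=\{0,1\}^d$, $H=D=d_a=d_u=m=1$, $\sigma=\operatorname{Re}$, $P=Q=1$ and $A_1=0$. Let $a_1$ be the indicator of the origin. Then $\kappa=N=2^d$ and $\Lambda=\|a_1\|_{p^*}=1$. The FNOs with real weights $|R_k|\le1$ have Rademacher complexity
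\begin{equation}\label{eq:example}
\E_\xi\sup_R\frac1N\sum_kR_k\sum_x(-1)^{k\cdot x}\xi_x=\E|Z|\ge\sqrt{\kappa/3},\qquad Z=\sum_{x\in G}\xi_x .
\end{equation}
The last step follows from $N=\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$ and $\E Z^4\le3N^2$.

\head{Necessity of the conventions} Our hypotheses differ from the printed wording of KK in four places. In each case we assume what their proof uses, and the literal statement is false.

\begin{enumerate}
\item \emph{Activation.} KK state only that $\sigma$ is Lipschitz. For $\sigma\equiv1$ we would have $L=0$, although the Rademacher complexity is positive. A condition such as $\sigma(0)=0$ is therefore needed.

\item \emph{Number of modes.} KK write the frequencies as $0\le k_\nu\le k_{max,\nu}$ but count them as $\prod_\nu k_{max,\nu}$. The true count $\kappa$ is needed. In \eqref{eq:example} with $d=2$, the literal product would give the bound $1$, whereas $\E|Z|=3/2$.

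\item \emph{Loss bound.} Their Theorem 4 prints $r_h\le\varepsilon^2$, while its proof uses $r_h^2\le\varepsilon^2$. For $\varepsilon\le1$, the printed hypothesis implies ours. For large $\varepsilon$ it is insufficient. Take $a=0$, $m=1$ and $\delta=1/4$, and let $\|u\|_2$ be $0$ or $\varepsilon^2$ with equal probability. With probability $1/2$ the generalization error is $\varepsilon^4/2$, while the bound is of order $\varepsilon^2$.

\item \emph{Posterior estimate.} Their Corollary 2 assumes a small residual only on $S$, whereas our Corollary 1 assumes it on the support of $\cD$. To see why, take $a=0$ and $h=0$. Let $\|u\|_2=1/\theta$ with probability $\theta$, and let $u=0$ otherwise. As $\theta\to0$, all training residuals vanish with probability tending to $1$, but $\cL_\cD(h)=1/\theta\to\infty$.
\end{enumerate}

\section{Conclusion}

The group-norm bounds for FNOs follow from one estimate for weighted sums of contractions and one application of Hoeffding's inequality. Lemma 1 uses nothing about the operators $U_s$ except their norms, so it also covers dilated or periodic convolutions and any other fixed family of contractive filters. Like the original bounds, ours have a leading term that does not decay with $m$. The proof shows the reason: this term measures only the distance from the network to the zero operator. A bound that tends to zero has to exploit cancellation between samples within the class, as the works cited in Section 1.2 do in their settings.

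\end{document}
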